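# A Near-Optimal Chain Rule for Noisy Compositions of Arbitrary Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composing classes of small capacity can produce a class of unbounded capacity. Fathollah Pour and Ashtiani proposed adding Gaussian noise between the classes, and showed that this helps when the outer classes admit a strong kind of cover. We prove a chain rule that holds for all bounded classes. Up to logarithmic factors, the squared Rademacher complexity of a noisy composition is at most a sum over its layers. Each layer contributes its own squared complexity, in units of the noise, times one plus the amount of information the network can carry at that layer. No continuity is assumed, and the bound is uniform over the widths. A matching lower bound determines the joint dependence on depth, memory, noise level and layer complexity. As a consequence, noisy residual networks with arbitrary, separately trained layers have sample complexity independent of their depth. The proof replaces covering numbers by an entropy potential, which we differentiate along the signal-to-noise ratio.

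## 1 Introduction

Suppose that $\mathcal F_1,\dots,\mathcal F_L$ and $\mathcal H$ are classes of functions, each of which can be learned from few samples. How many samples does their composition need? We would like an answer that depends only on the capacities of the parts, so that any part can be exchanged for another of equal capacity.

No such answer exists for ordinary composition. The usual remedy is to assume that the outer classes are Lipschitz. This excludes thresholds, decision trees and layers with large weights, and the constants multiply with depth. In high dimension it can fail even for one fixed Lipschitz function (Proposition 4).

Fathollah Pour and Ashtiani (2022) suggested a different remedy: add Gaussian noise to the output of each class. Their composition lemma requires the outer class to have a total variation cover over input *distributions*. They construct such covers for single-layer networks with bounded, monotone, Lipschitz activations, and for classes that already have a global cover. This leaves open whether the ordinary capacities of the parts control a noisy composition, and by what formula.

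We answer both questions. Let $\mathfrak R_m$ denote worst-case Rademacher complexity, where a vector-valued class is tested along one direction per sample. Suppose every layer maps into a ball of radius $r$ and is followed by noise $\mathcal N(0,\sigma^2 \mathrm{Id})$. Then the class $\mathcal C$ of expected outputs satisfies

$$
\mathfrak R_m(\mathcal C)\le C\ln^2(em)\Big(1+\frac r\sigma\Big)\Big(\mathfrak R_m(\mathcal H)^2+\frac1{\sigma^2}\sum_{l=1}^L\mathfrak R_m(\mathcal F_l)^2\Big)^{1/2}.
$$

So the sample complexities of the parts add, up to a factor that depends on neither depth nor width. The general theorem also allows skip connections.

**Contributions and Organization.**

- Section 3 defines the model and gives two examples of what fails without noise.
- Section 4 introduces the entropy deficit, which takes the place of covering numbers.
- Section 5 contains the chain rule (Theorem 8).
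- Section 6 shows that it is optimal up to logarithms (Theorem 12). Suppose each layer has complexity $\kappa/\sqrt m$ and reads the previous $k$ layers, and that $kr^2\gtrsim\sigma^2\ln(2L/k)$. Then the worst-case sample size for accuracy $\epsilon$ is $\widetilde\Theta\big(Lk\kappa^2r^2/(\sigma^4\epsilon^2)\big)$.
- Section 7 derives a depth-independent bound for residual networks (Corollary 16) and compares the chain rule with covering arguments.

All proofs are in the appendices.

## 2 Related work

The closest work is that of Fathollah Pour and Ashtiani (2022), whose model we adopt and extend. They later used their covers to show that noisy sigmoid recurrent networks have sample complexity logarithmic in the sequence length (Fathollah Pour and Ashtiani, 2023). Both network bounds grow with the number of parameters. He and Goldfeld (2024) use strong data processing inequalities for noisy layers to sharpen algorithm-dependent bounds. Doron-Arad et al. (2026) relate the learnability of an iterated stochastic binary generator to that of one step, at an accuracy that shrinks with the number of steps.

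For Lipschitz outer classes there are chain rules (Maurer, 2016a; Chu and Raginsky, 2023) and vector contraction inequalities (Maurer, 2016b; Foster and Rakhlin, 2019). Magen and Shamir (2023) show that dependence on the dimension can be unavoidable in that setting. Norm-based network bounds contain products over layers (Bartlett et al., 2017; Golowich et al., 2018). The all-layer margin of Wei and Ma (2020) replaces the product by a sum. It assumes covers of the layers that are uniform over the domain, and it adds the complexities rather than their squares. Marion (2023) proves depth-independent bounds for Lipschitz residual networks with slowly varying weights, and proposes neural SDEs as a next step.

Our proof borrows several ideas. Bounding generalization by information about individual signs is related to Steinke and Zakynthinou (2020), Bu et al. (2020) and Harutyunyan et al. (2021). Asadi et al. (2018) combine information with chaining. Revealing a signal gradually through Gaussian noise underlies the I-MMSE formula (Guo et al., 2005) and stochastic localization (Eldan, 2013). Conditioning until further conditioning stops helping appears in Raghavendra and Tan (2012), and in extremal form in Gowers et al. (2025). Lemma 10 adapts sample compression by boosting (Freund and Schapire, 1997; Hanneke et al., 2019). To our knowledge, the use of the deficit and the resulting upper and lower bounds are new.

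## 3 Notations and background

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\varepsilon_i$ for independent uniform signs. The letters $G,G_l$ denote independent standard Gaussian vectors. Entropy $\mathsf H$ and mutual information $I$ are in nats. The symbols $C,c>0$ denote universal constants that may change between occurrences. All functions are measurable.

**Definition 1 (Rademacher complexity).** For a class $\mathcal F$ of functions into $\mathbb R^p$, let

$$
\mathfrak R_m(\mathcal F)=\sup_{z_1,\dots,z_m}\ \sup_{\|u_1\|,\dots,\|u_m\|\le1}\ \mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\varepsilon_i\langle u_i,f(z_i)\rangle .
$$

The points may repeat.

For $p=1$ this is the usual worst-case Rademacher complexity. For larger $p$ it only measures how hard $\mathcal F$ is to learn under linear losses. For example, linear maps of Frobenius norm at most one, acting on the unit ball, have $\mathfrak R_m\le1/\sqrt m$. Their vector complexity in the sense of Maurer (2016b) is of order $\sqrt{p/m}$.

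**Definition 2 (Noisy composition).** Fix *memory sets* $M_0=\emptyset$ and $M_l\subseteq M_{l-1}\cup\{l\}$ for $l\le L$. Let $\mathcal F_l$ be a class of functions of $(x,z_{M_{l-1}})$ with values in the ball of radius $r_l$ in $\mathbb R^{p_l}$. Let $\mathcal H$ be a class of functions of $(x,z_{M_L})$ with values in $[-1,1]$. A forward pass on input $x$ computes

$$
Z_l=f_l(x,Z_{M_{l-1}})+\sigma_lG_l,\qquad l=1,\dots,L,
$$

where $\sigma_l>0$. The noisy composition is

$$
\mathcal C=\{x\mapsto\mathbb E\,h(x,Z_{M_L}) : f_l\in\mathcal F_l,\ h\in\mathcal H\}.
$$

It has *memory $k$* if $M_l$ consists of the last $\min\{k,l\}$ indices. We treat $\mathcal H$ as layer $L+1$, with $p_{L+1}=r_{L+1}=\sigma_{L+1}=1$ and $M_{L+1}=\{L+1\}$.

Memory one includes the usual chain of layers. The input may contain a label, and $h$ may contain any bounded loss, including the 0-1 loss. In this way $\mathfrak R_m(\mathcal C)$ controls the generalization gap of the noisy network.

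**Definition 3 (Bandwidth).** Put

$$
\beta_l=p_l\ln\Big(1+\frac{r_l^2}{p_l\sigma_l^2}\Big),\qquad B_l=\beta_l+\sum_{i\in M_{l-1}}\beta_i .
$$

We call $B_l$ the bandwidth at layer $l$.

The number $\beta_l$ is twice the Shannon capacity of the Gaussian channel with power $r_l^2$. It is at most $r_l^2/\sigma_l^2$ in every dimension.

The next two propositions show that independence of width and independence of depth both fail without noise. The first stores the labeling in the output, as in Magen and Shamir (2023).

**Proposition 4.** *For every $m$ there are a class $\mathcal F$ with values in a unit ball and a 1-Lipschitz function $h$ with values in $[0,1]$ such that $\mathfrak R_n(\mathcal F)\le1/\sqrt n$ for all $n$, but $\mathfrak R_m(h\circ\mathcal F)=1/2$.*

**Proposition 5.** *Consider the scalar networks $X_0=x$, $X_l=X_{l-1}+\phi(w_lX_{l-1}+b_l)/L$, where $\phi$ is the logistic sigmoid. With a fixed threshold applied to $X_L$, they shatter $\lfloor L/2\rfloor$ points.*

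## 4 The entropy deficit of noisy observations

Large Rademacher complexity means that a hypothesis can be chosen to fit a random sign vector $S\in\{\pm1\}^m$. A forward pass on the $j$-th input then carries information about $S_j$. We want to follow this information through the layers.

The obvious quantity to follow is $\sum_jI(S_j;O^j)$, where $O^j$ is the current state of the $j$-th pass. But a very simple layer can increase it greatly. If $O^j=S_jS_1$, the sum is zero, and a layer that outputs the constant $S_1$ then reveals every sign. We account for such hidden information in advance by maximizing over the law of $S$.

**Definition 6 (Entropy deficit).** An *observation* is a tuple $O=(O^1,\dots,O^m)$, where each $O^j$ is generated from $S$ by a fixed channel. When $S$ has law $\mu$, put

$$
\Psi(\mu,O)=\mathsf H(S)-\sum_{j=1}^m\mathsf H(S_j\mid O^j).
$$

The deficit of $O$ is $\Delta(O)=\sup_\mu\Psi(\mu,O)$.

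By *advice* we mean a random variable generated from $S$ that is conditionally independent of $O$ given $S$.

**Lemma 7 (Properties of the deficit).**

1. *If the channels do not depend on $S$, then $\Delta(O)=0$.*
2. *Passing each $O^j$ through a further channel cannot increase $\Delta$.*
3. *If $S$ is uniform, then $\sum_jI(S_j;O^j)\le\Delta(O)$.*
4. *The supremum is attained. Under any maximizing law, every advice $A$ satisfies*
$$
\sum_{j=1}^m I(S_j;A\mid O^j)\le I(S;A).
$$

The last property rules out the example above. Under a maximizing law, one nat of advice is worth at most one nat to all $m$ observers together.

## 5 Bounding the Rademacher complexity

**Theorem 8 (Chain rule for noisy compositions).** *For every noisy composition and every $m$, put $\rho_l=\mathfrak R_m(\mathcal F_l)$ and $\lambda_l=1+\ln\min\{m,r_l/\rho_l\}$. Then*

$$
\mathfrak R_m(\mathcal C)^2\le C\sum_{l=1}^{L+1}\lambda_l^3\,(B_l+\lambda_l)\,\frac{\rho_l^2}{\sigma_l^2}.
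$$

The right side tends to zero whenever all the $\rho_l$ do, however slowly. Noisy composition therefore preserves uniform convergence, at a rate that is uniform over the dimensions.

By dividing each $Z_l$ by $\sigma_l$, we assume for the rest of this section that all noise levels equal one. The input of a layer depends on the hypotheses chosen before it, whereas $\rho_l$ concerns fixed inputs. The bandwidth limits this dependence.

**Lemma 9 (A common reference measure).** *For each $l$ there is a probability measure $\nu$ with the following property. For every $x$, every choice of hypotheses and every $t\in[0,1]$, the law $P$ of $\big(Z_{M_{l-1}},\ \sqrt t\,f_l(x,Z_{M_{l-1}})+G_l\big)$ satisfies $\int(dP/d\nu)^2d\nu\le e^{3B_l/2}$.*

The next lemma describes a function cheaply on a distribution that depends on the function itself.

**Lemma 10 (From Rademacher complexity to advice).** *Let $\mathcal G=\{g_s\}$ be a finite family of functions with values in $[-D,D]$. Let $\nu$ and $P_s$ be probability measures on its domain with $\int(dP_s/d\nu)^2d\nu\le e^K$ for all $s$. Suppose $0<\delta\le D$ and $\mathfrak R_n(\mathcal G)\le\delta/18$. For every integer $T\ge1$ there are a channel $s\mapsto A$ and a function $\hat g$ such that:*

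1. *for every $s$, if $q\sim P_s$ is independent of $A$, then $\Pr\big(|\hat g(A,q)-g_s(q)|>\delta\big)\le(3/4)^T$;*
2. *for every law of the index $S$, we have $I(S;A)\le nT\big(K+3T+\ln(38D/\delta)\big)$.*

Now fix inputs $x_1,\dots,x_m$ and, for each $s\in\{\pm1\}^m$, hypotheses $f_1^s,\dots,f_{L+1}^s$. Let $Z^j$ be a forward pass on $x_j$ that uses the hypotheses indexed by $S$. Let $U_l$ be the observation $(Z^j_{M_l})_{j\le m}$.

**Theorem 11 (Growth of the deficit in one layer).** *For $1\le l\le L+1$,*

$$
\Delta(U_l)\le\Delta(U_{l-1})+Cm\,\lambda_l^3(B_l+\lambda_l)\,\rho_l^2 .
$$

The proof raises the signal-to-noise ratio of layer $l$ continuously from zero. The derivative of the deficit can be computed at a maximizing law. It involves only one direction of the layer's output per observation, so the width plays no role. Lemma 10 describes that projection to accuracy $\delta$ with about $(1+B_l)m\rho_l^2/\delta^2$ nats. By Lemma 7, scale $\delta$ contributes about $\delta^2$ times this cost.

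The advice is used only to estimate a derivative. The network is never replaced by an approximation, so no approximation error passes to later layers. Summing Theorem 11 over $l$ gives Theorem 8.

## 6 A matching lower bound

Consider depth $L$, memory $k$, common radius $r$, common noise level $\sigma$ and a single output function. Suppose $\mathfrak R_m(\mathcal F_l)\le\kappa/\sqrt m$ and $kr^2\ge\sigma^2$. Theorem 8 gives

$$
\mathfrak R_m(\mathcal C)\le C\ln^2(em)\,\frac{\kappa r}{\sigma^2}\sqrt{\frac{Lk}{m}} .
$$

Gaussian smoothing makes bounded functions $O(1/\sigma)$-Lipschitz, so one might expect $1/\sigma$ in place of $r\sqrt k/\sigma^2$. In fact every polynomial factor is needed.

**Theorem 12 (Optimality).** *Let $1\le k<L$, $\kappa\ge r$ and $kr^2\ge C\sigma^2\ln(2L/k)$. There is a noisy composition of depth $L$, memory $k$, radius $r$ and noise level $\sigma$, with $|\mathcal H|=1$, such that*

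$$
\mathfrak R_n(\mathcal F_l)\le C\kappa\sqrt{\frac{\ln(\kappa rk/\sigma^2)}{n}}\qquad\text{for all }n\text{ and }l,
$$

*and $\mathcal C$ shatters at least $Lk\kappa^2r^2/(6\sigma^4)$ points with margin $1/2$. In particular, for every $m$,*

$$
\mathfrak R_m(\mathcal C)\ge c\min\Big\{1,\ \frac{\kappa r}{\sigma^2}\sqrt{\frac{Lk}m}\Big\}.
$$

The condition $\kappa\ge r$ is natural, because a class with $\mathfrak R_1\le\kappa$ has pointwise diameter at most $2\kappa$.

In the construction, some layers transmit a key that depends on the whole labeling. The next layers output the desired label when they receive the matching key. Each part has small complexity, because any fixed vector correlates poorly with most keys. The following lemma supplies the keys.

**Lemma 13 (Keys).** *Let $d\ge2$ and $p=64d$. There are vectors $v_j(s)\in\mathbb R^p$, indexed by $j\le d$ and $s\in\{\pm1\}^d$, with $1/4\le\|v_j(s)\|\le1$, such that both classes*

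$$
\mathcal V=\{j\mapsto v_j(s)\}_s,\qquad\mathcal V'=\{j\mapsto s_jv_j(s)\}_s
$$

*satisfy $\mathfrak R_n\le C\sqrt{(\ln d)/n}$ for every $n$.*

**Remark 14.** Suppose $k=1$ and also $r^2\ge C\sigma^2\ln(L\kappa r/\sigma^2)$. Then Theorem 12 holds, with radius $\sqrt2\,r$, for a plain chain in which only the first layer reads $x$.

## 7 Bounds for deeper networks

For a chain, the bandwidth does not grow with depth.

**Corollary 15 (Chains).** *For memory one and common $p,r,\sigma$, put $\beta=p\ln(1+r^2/(p\sigma^2))$. Then*

$$
\mathfrak R_m(\mathcal C)\le C\ln^2(em)\sqrt{1+\beta}\,\Big(\mathfrak R_m(\mathcal H)^2+\frac1{\sigma^2}\sum_{l=1}^L\mathfrak R_m(\mathcal F_l)^2\Big)^{1/2}.
$$

For residual networks, the sum of squares removes the depth altogether.

**Corollary 16 (Residual networks).** *Let $\mathcal F$ be any class of maps from $\mathbb R^p$ into its ball of radius $r$, and let $\mathcal H$ take values in $[-1,1]$. Put*

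$$
X_0=x,\qquad X_l=X_{l-1}+\frac1Lf_l(X_{l-1})+\frac{\sigma}{\sqrt L}G_l,
$$

*where $f_1,\dots,f_L\in\mathcal F$ are chosen separately. For every $L$, the class $\mathcal C$ of functions $x\mapsto\mathbb E\,h(X_L)$ satisfies*

$$
\mathfrak R_m(\mathcal C)\le C\ln^2(em)\Big(1+\frac r\sigma\Big)\Big(\mathfrak R_m(\mathcal H)+\frac{\mathfrak R_m(\mathcal F)}\sigma\Big).
$$

The bound passes to pointwise limits as $L\to\infty$. It therefore holds for neural SDEs whenever the expected outputs of their Euler schemes converge.

As an example, sigmoid layers of width $p$ with unrestricted weights and biases have $r=\sqrt p$ and $\mathfrak R_m(\mathcal F)\le Cp/\sqrt m$. For a fixed output function and $\sigma\le1$, a sample of size $\widetilde O(p^3/(\sigma^4\epsilon^2))$ then suffices at every depth. The network has more than $Lp^2$ free parameters. By Proposition 5, no depth-independent bound holds at $\sigma=0$, even for $p=1$.

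### 7.1 Comparison with covering number bounds

By Theorem 12, a polynomial dependence on $1/\sigma$ is unavoidable for general classes. For parametric layers and negligible noise, covering numbers do better. The following elementary variant of the argument of Fathollah Pour and Ashtiani (2022) needs only ordinary covers. Write $N(\epsilon,\mathcal F)$ for the supremum, over probability measures $P$, of the $L_2(P)$ covering number with centers in $\mathcal F$.

**Proposition 17.** *For every noisy composition and all $\epsilon_0,\dots,\epsilon_L>0$,*

$$
N\Big(\epsilon_0+\big(\textstyle\sum_{l=1}^L\epsilon_l^2/\sigma_l^2\big)^{1/2},\ \mathcal C\Big)\le N(\epsilon_0,\mathcal H)\prod_{l=1}^LN(\epsilon_l,\mathcal F_l).
$$

For sigmoid networks with $W$ weights and width $p$, this gives log-covering number $O(W\ln(Lp/(\sigma\epsilon)))$, as in their Corollary 28.

For nonparametric layers, suppose $\ln N(\epsilon,\mathcal F)\le\Gamma^2/\epsilon^2$ and $\mathfrak R_m(\mathcal F)\le\kappa/\sqrt m$. The table shows the resulting sample sizes for a fixed output function, omitting logarithms and the common factor $1/(\sigma^2\epsilon^2)$.

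| Approach | Chain | Residual network |
|---|---|---|
| Covers (Proposition 17) | $L^2\,\Gamma^2$ | $L\,\Gamma^2$ |
| Chain rule (Theorem 8) | $L\,(1+\beta)\,\kappa^2$ | $(1+r^2/\sigma^2)\,\kappa^2$ |

Covers lose a factor $L$ because all layers share one error budget. They can also depend on the width, since $\Gamma^2$ can be of order $p\kappa^2$.

**Limitations and Future Work.** The upper and lower bounds differ by a factor $O(\ln^{5/2}m)$. The lower bound uses wide, specially constructed layers, and we do not determine the best dependence on a prescribed small width. The upper bound assumes bounded outputs and uses worst-case complexities, so a data-dependent version would be useful. The proof also relies on the noise being Gaussian, and we leave other noise laws open.

## A Miscellaneous facts

We use symmetrization, scalar contraction, Dudley's entropy integral and Pinsker's inequality $d_{TV}^2\le\mathrm{KL}/2$ in their standard forms (Boucheron et al., 2013). We also use the following facts.

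**(F1)** If $a^1,\dots,a^N\in\mathbb R^n$ have norm at most $b$, then $\mathbb E\max_k|\sum_i\varepsilon_ia^k_i|\le b\sqrt{2\ln(2N)}$.

**(F2)** For every probability measure $Q$, we have $I(S;A)\le\max_s\mathrm{KL}(\mathrm{law}(A\mid S=s)\,\|\,Q)$.

**(F3)** Let $b$ be a bounded random vector, let $G$ be independent of $(b,V)$, and put $Y_t=\sqrt t\,b+G$. Then $I(b;Y_t\mid V)$ is continuous for $t\ge0$, and for $t>0$,

$$
\frac d{dt}I(b;Y_t\mid V)=\frac12\,\mathbb E\big\|b-\mathbb E[b\mid V,Y_t]\big\|^2 .
$$

This is the vector I-MMSE formula of Guo et al. (2005), applied conditionally on $V$ and averaged by dominated convergence.

**(F4)** A 1-Lipschitz function of $G$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. An $N\times N$ standard Gaussian matrix has expected operator norm at most $2\sqrt N$ (Davidson and Szarek, 2001). In $\mathbb R^p$, we have $\Pr(\|G\|>2\sqrt p)\le e^{-p/2}$ and $\Pr(\|G\|<\sqrt p/2)\le e^{-9p/64}$ (Laurent and Massart, 2000).

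**Lemma 18.** *For $n\le m$, we have $\mathfrak R_n(\mathcal F)\le2\sqrt{m/n}\,\mathfrak R_m(\mathcal F)$. Moreover, $\|f(z)-f'(z)\|\le4\sqrt m\,\mathfrak R_m(\mathcal F)$ for all $f,f'\in\mathcal F$ and all $z$.*

*Proof.* Given $n$ pairs $(z_i,u_i)$, repeat each $k=\lfloor m/n\rfloor\ge m/(2n)$ times and pad with zero directions. The sum of the $k$ signs of a pair is symmetric, and its expected absolute value is at least $\sqrt{k/2}$ (Szarek, 1976). Jensen's inequality over these absolute values gives $m\mathfrak R_m\ge\sqrt{k/2}\;n\mathfrak R_n$, which proves the first claim. Taking $u$ along $f(z)-f'(z)$ gives $\|f(z)-f'(z)\|\le2\mathfrak R_1$, and the second claim follows. ∎

## B Proofs of propositions in Section 3

### B.1 Proof of Proposition 4

Let $(e_s)_{s\in\{\pm1\}^m}$ be orthonormal, and put $f_s(j)=\mathbf 1\{s_j=1\}e_s$ for $j\le m$. Bounding a maximum by a Euclidean norm gives

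$$
\mathbb E\max_s\sum_{i=1}^n\varepsilon_i\langle u_i,f_s(j_i)\rangle\le\Big(\sum_s\sum_i\langle u_i,e_s\rangle^2\Big)^{1/2}\le\sqrt n .
$$

For $h(z)=\min\{1,\|z\|\}$, the functions $h\circ f_s$ realize all of $\{0,1\}^m$. ∎

### B.2 Proof of Proposition 5

Let $m=\lfloor L/2\rfloor$ and $\tau=1/L$. Take distinct points $x_1,\dots,x_m\in(0,\tau)$ and a labeling $s$. At first, allow the constants $0,1$ and indicators of half-lines in place of sigmoids.

Use two layers for each $j$. If $s_j=1$, the first moves point $j$ and everything to its right by $\tau$. The second moves point $j$ and everything to its left by $\tau$. If $s_j=-1$, use the constants $1$ and $0$. A leftover layer uses $0$.

The points stay distinct, and point $j$ ends at $x_j+m\tau+\tau\mathbf 1\{s_j=1\}$. The threshold $(m+1)\tau$ therefore recovers $s$. The endpoints of the half-lines can be chosen away from the current points, so sigmoids with large enough parameters give the same labels. ∎

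## C Proofs of theorems and lemmas in Sections 4 and 5

### C.1 Proof of Lemma 7

Part 1 is subadditivity of entropy, with equality at a point mass. Part 2 is data processing. For uniform $S$ we have $\Psi(\mu,O)=\sum_jI(S_j;O^j)$, which gives part 3.

For part 4, take densities of the laws of $O^j$ given $S=s$ with respect to the sum of these laws. Then $\mathsf H(S_j\mid O^j)$ is the integral, against a finite measure, of a bounded function that is continuous in $\mu$. So $\Psi(\cdot,O)$ is continuous on a compact simplex and has a maximizer $\mu$.

Conditioning on advice $A$ changes the law of $S$ to some $\mu_A$ and leaves the channels unchanged. Hence

$$
\mathsf H(S\mid A)-\sum_j\mathsf H(S_j\mid O^j,A)=\mathbb E\,\Psi(\mu_A,O)\le\Psi(\mu,O).
$$

Rearranging proves the claim. ∎

### C.2 Proof of Lemma 9

Put $a_i=r_i^2/p_i$ and $\nu_i=\mathcal N(0,(1+a_i)\mathrm{Id})$. Let $\gamma_v$ be the density of $\mathcal N(v,\mathrm{Id})$ on $\mathbb R^{p_i}$, and identify $\nu_i$ with its density. For $\|v\|\le r_i$, Gaussian integration gives

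$$
\int\frac{\gamma_v^2}{\nu_i}=\Big(\frac{1+a_i}{\sqrt{1+2a_i}}\Big)^{p_i}\exp\Big(\frac{\|v\|^2}{1+2a_i}\Big)\le e^{3\beta_i/2}. \tag{1}
$$

Here we used $(1+a)/\sqrt{1+2a}\le\sqrt{1+a}$ and $a/(1+2a)\le\ln(1+a)$.

Let $M=M_{l-1}\cup\{l\}$ and $\nu=\bigotimes_{i\in M}\nu_i$. Let $\tilde P$ be the joint law of the first $l$ layers, with the signal of layer $l$ multiplied by $\sqrt t$. Define $\tilde Q$ in the same way, except that each layer $i\in M$ is drawn from $\nu_i$ independently of the past.

The ratio $d\tilde P/d\tilde Q$ has one factor for each $i\in M$. By (1), that factor has conditional expectation at most $e^{3\beta_i/2}$ under $\tilde P$, given the earlier layers. Thus

$$
\int\big(d\tilde P/d\tilde Q\big)^2d\tilde Q=\mathbb E_{\tilde P}\big[d\tilde P/d\tilde Q\big]\le e^{3B_l/2}.
$$

The marginals on $M$ are $P$ and $\nu$. By Jensen's inequality, marginalizing does not increase the left side. ∎

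### C.3 Proof of Lemma 10

Fix $s$. The *label* of a value $y\in[-D,D]$ is $\lfloor18y/\delta\rfloor$. There are at most $38D/\delta$ labels. We say that a function *errs* at $q$ if it differs from $g_s(q)$ by more than $\delta$.

**The advice.** We construct $\hat g_1,\dots,\hat g_T$ in turn. In round $t$, let $w_t(q)=4^{N_t(q)}$, where $N_t(q)$ counts the earlier functions that err at $q$. Put $W_t=\int w_t\,dP_s\ge1$ and $P_{s,t}=w_tP_s/W_t$.

Draw $n$ independent points from $P_{s,t}$, and append them to $A$ together with their labels under $g_s$. Let $\hat g_t$ be the first member of $\mathcal G$, in a fixed order, that has the same labels on these points. Each $\hat g_t$ is determined by $A$. Let $\hat g(A,\cdot)$ be their pointwise median.

**Accuracy.** Condition on the earlier rounds. The function $|\hat g_t-g_s|$ is at most $\delta/18$ on the new sample. Symmetrization and contraction give

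$$
\mathbb E\int|\hat g_t-g_s|\,dP_{s,t}\le\frac\delta{18}+2\mathfrak R_n(\mathcal G)\le\frac\delta6 .
$$

So the expected error probability of $\hat g_t$ under $P_{s,t}$ is at most $1/6$. Since $W_{t+1}=W_t\big(1+3P_{s,t}(\hat g_t\text{ errs})\big)$, we get $\mathbb EW_{T+1}\le(3/2)^T$. If the median errs at $q$, then at least $T/2$ of the functions do, and $w_{T+1}(q)\ge2^T$. Markov's inequality proves part 1.

**Information.** Since $dP_{s,t}/dP_s\le4^T$,

$$
\mathrm{KL}(P_{s,t}\|\nu)\le\ln\int(dP_{s,t}/d\nu)^2d\nu\le K+3T .
$$

Let $Q$ be the law of $nT$ independent points from $\nu$ with independent uniform labels. The chain rule for KL divergence and (F2) prove part 2. ∎

### C.4 Proof of Theorem 11

Drop the subscript $l$ from $f_l^s,r_l,\rho_l,\lambda_l,B_l$. Put

$$
V^j=Z^j_{M_{l-1}},\qquad b_j=f^S(x_j,V^j),\qquad Y^j_t=\sqrt t\,b_j+G_l^j,\qquad O^j_t=(V^j,Y^j_t).
$$

By Lemma 7, $\Delta(O_0)=\Delta(U_{l-1})$ and $\Delta(U_l)\le\Delta(O_1)$.

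**Step 1: differentiating the deficit.** Fix a law $\mu$. The variables $S_j$ and $Y_t^j$ are independent given $(b_j,V^j)$, so

$$
\Psi(\mu,O_t)-\Psi(\mu,O_0)=\sum_jI(S_j;Y^j_t\mid V^j)=\sum_j\Big[I(b_j;Y_t^j\mid V^j)-I(b_j;Y_t^j\mid V^j,S_j)\Big].
$$

Define $\Pi_j\xi=\mathbb E[\xi\mid O^j_t,S_j]-\mathbb E[\xi\mid O^j_t]$. This is an orthogonal projection in $L_2$. By (F3) and Pythagoras' theorem,

$$
\partial_t\Psi(\mu,O_t)=\frac12\sum_j\mathbb E\|\Pi_jb_j\|^2\in[0,\,mr^2/2].
$$

So $t\mapsto\Delta(O_t)$ is a supremum of uniformly Lipschitz functions, and is itself Lipschitz.

Fix $t\in(0,1)$ at which it is differentiable, and let $\mu$ maximize $\Psi(\cdot,O_t)$. The function $t'\mapsto\Delta(O_{t'})-\Psi(\mu,O_{t'})$ is nonnegative and vanishes at $t$, so its derivative at $t$ is zero. It therefore suffices to prove, for this $t$ and this $\mu$, that

$$
\sum_j\mathbb E\|\Pi_jb_j\|^2\le Cm\lambda^3(B+\lambda)\rho^2. \tag{2}
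$$

From now on we write $O^j=O_t^j$.

**Step 2: reduction to one direction.** Every function of a sign is affine. Hence $\Pi_jb_j=(S_j-\mathbb E[S_j\mid O^j])\,a_j(O^j)$ for some measurable vector function $a_j$. Put $u_j=a_j/\|a_j\|$, with $u_j=0$ where $a_j=0$. Fix $f^0\in\mathcal F_l$. For $q=(j,(v,y))$, define

$$
g_s(q)=\big\langle u_j(v,y),\ f^s(x_j,v)-f^0(x_j,v)\big\rangle .
$$

Let $q_j=(j,O^j)$. Since $\Pi_j$ annihilates functions of $O^j$,

$$
\|\Pi_jb_j\|=|\Pi_jg_S(q_j)| . \tag{3}
$$

The functions $u_j$ do not depend on $s$, so $\mathcal G=\{g_s\}$ satisfies $\mathfrak R_n(\mathcal G)\le\mathfrak R_n(\mathcal F_l)$. By Lemma 18,

$$
\mathfrak R_n(\mathcal G)\le2\rho\sqrt{m/n}\quad(n\le m),\qquad |g_s|\le D:=\min\{2r,4\sqrt m\rho\}.
$$

If $\rho=0$, then (2) is immediate. Otherwise $D\ge2\rho$ and $\ln(D/\rho)\le2\lambda$.

Let $P_s$ be the law of $q_J$ given $S=s$, where $J$ is an independent uniform index. By Lemma 9, these laws satisfy the hypothesis of Lemma 10 with $K=3B/2$. The reference measure is the product of the uniform law and $\nu$.

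**Step 3: advice at every scale.** Let $\delta_i=2^{-i}D$. Let $i_*$ be the largest $i\ge0$ with $\delta_i\ge36\rho$, or zero if there is none. Then $i_*\le3\lambda$ and $\delta_{i_*}<72\rho$. Choose an integer $1\le T\le C\lambda$ with $i_*(3/4)^T\le\rho^2/D^2$.

For $1\le i\le i_*$, put $n_i=\lceil m(36\rho/\delta_i)^2\rceil\le m$. Then $\mathfrak R_{n_i}(\mathcal G)\le\delta_i/18$ and

$$
n_i\delta_i^2\le36^2m\rho^2+D^2\le Cm\rho^2 .
$$

Lemma 10 gives advice $A_i$ and an approximation $\hat g^{(i)}=\hat g^{(i)}(A_i,\cdot)$ of accuracy $\delta_i$, with

$$
\delta_i^2\,I(S;A_i)\le Cm\rho^2\lambda(B+\lambda). \tag{4}
$$

Given $S$, generate the $A_i$ independently of each other and of $O$. Let $A_0$ be constant and $\hat g^{(0)}=0$.

Let $d_i$ be $\hat g^{(i)}-\hat g^{(i-1)}$ clipped to $[-3\delta_i,3\delta_i]$, and put $e=g_S-\sum_{i=1}^{i_*}d_i$. We always have $|e|\le4D$. If all the approximations are accurate at $q$, then no clipping occurs there and $|e(q)|\le\delta_{i_*}$. Therefore

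$$
\sum_j\mathbb E\,e(q_j)^2=m\,\mathbb E\,e(q_J)^2\le m\big(72^2\rho^2+16D^2\,i_*(3/4)^T\big)\le Cm\rho^2. \tag{5}
$$

**Step 4: using maximality.** Put $A=(A_{i-1},A_i)$. The variable $d_i(q_j)$ is a function of $(A,O^j)$ bounded by $3\delta_i$. Thus

$$
|\Pi_jd_i(q_j)|\le6\delta_i\,d_{TV}\big(\mathrm{law}(A\mid O^j,S_j),\ \mathrm{law}(A\mid O^j)\big).
$$

Pinsker's inequality and part 4 of Lemma 7 give

$$
\sum_j\mathbb E\big(\Pi_jd_i(q_j)\big)^2\le18\delta_i^2\sum_jI(S_j;A\mid O^j)\le18\delta_i^2\,I(S;A).
$$

Conditional independence gives $I(S;A)\le I(S;A_{i-1})+I(S;A_i)$. By (4), the right side is at most $Cm\rho^2\lambda(B+\lambda)$. Finally, (3), (5) and the triangle inequality give

$$
\Big(\sum_j\mathbb E\|\Pi_jb_j\|^2\Big)^{1/2}\le C\,i_*\,\rho\sqrt{m\lambda(B+\lambda)}+C\rho\sqrt m .
$$

Since $i_*\le3\lambda$, this proves (2). ∎

### C.5 Proof of Theorem 8

Fix $x_1,\dots,x_m$ and $\eta>0$. For each $s$, choose hypotheses whose composition $F_s\in\mathcal C$ maximizes $\frac1m\sum_js_jF_s(x_j)$ to within $\eta$. Since $\Delta(U_0)=0$, Theorem 11 gives

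$$
\Delta(U_{L+1})\le Cm\sum_{l=1}^{L+1}\lambda_l^3(B_l+\lambda_l)\rho_l^2 .
$$

Let $S$ be uniform and put $Y_j=Z^j_{L+1}$. Then $\mathbb E[Y_j\mid S]=F_S(x_j)$ and $\mathbb EY_j^2\le2$. Pinsker's inequality gives $\mathbb E\big(\mathbb E[S_j\mid Y_j]\big)^2\le2I(S_j;Y_j)$. By Cauchy–Schwarz and part 3 of Lemma 7,

$$
\frac1m\sum_j\mathbb E\,S_jF_S(x_j)=\frac1m\sum_j\mathbb E\big[Y_j\,\mathbb E[S_j\mid Y_j]\big]\le\frac2m\sum_j\sqrt{I(S_j;Y_j)}\le2\sqrt{\frac{\Delta(U_{L+1})}m}.
$$

Let $\eta\to0$ and take the supremum over the inputs. Undoing the normalization replaces $\rho_l$ by $\rho_l/\sigma_l$ and leaves $\lambda_l$ and $B_l$ unchanged. ∎

## D Proofs of the results in Section 6

### D.1 Proof of Lemma 13

Let $g_j(s)\in\mathbb R^p$ be independent standard Gaussian vectors, and put $v_j(s)=g_j(s)/(2\sqrt p)$. By (F4), the norm bounds fail with probability at most $2d\,2^de^{-9d}<1/4$.

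Let $N=pd$, and let $g(s)\in\mathbb R^N$ be the concatenation of the $g_j(s)$. Let $\mathcal Q$ be the set of symmetric $N\times N$ matrices with $0\preceq Q\preceq\mathrm{Id}$ and $\operatorname{tr}Q\le d$.

**Few keys are exceptional.** Fix $N$ distinct sign vectors, if that many exist, and let $X$ be the matrix whose columns are their vectors $g(s)$. The function $\Xi(X)=\sup_{Q\in\mathcal Q}\|Q^{1/2}X\|_F$ is 1-Lipschitz in the Frobenius norm and is at most $\sqrt d\,\|X\|_{\rm op}$. By (F4),

$$
\Pr\big(\Xi(X)>4\sqrt{dN}\big)\le e^{-2dN}.
$$

There are at most $2^{dN}$ choices of the sign vectors. So, with probability greater than $3/4$,

$$
\text{for every }Q\in\mathcal Q,\text{ fewer than }N\text{ vectors }s\text{ have }g(s)^\top Qg(s)>16d. \tag{6}
$$

The family $s_jg_j(s)$ has the same law as $g_j(s)$. Fix an outcome in which the norm bounds hold and both families satisfy (6). The remaining argument applies to either family.

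**The complexity bound.** Given $(j_i,u_i)_{i\le n}$, let $\tilde u_i\in\mathbb R^N$ be $u_i$ placed in block $j_i$. Put $\xi=\sum_i\varepsilon_i\tilde u_i$ and $\Sigma=\sum_i\tilde u_i\tilde u_i^\top$, so that $\operatorname{tr}\Sigma\le n$. Let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalue at least $n/d$. Then

$$
Q=\Pi+\frac dn\,\Sigma(\mathrm{Id}-\Pi)
$$

belongs to $\mathcal Q$, since $0\preceq Q\preceq\mathrm{Id}$ and $Q\preceq(d/n)\Sigma$.

If $s$ is not exceptional for this $Q$, then

$$
\|\Pi g(s)\|\le4\sqrt d,\qquad\sum_i\langle\tilde u_i,(\mathrm{Id}-\Pi)g(s)\rangle^2\le16n .
$$

For the exceptional $s$, we use $\sum_i\langle\tilde u_i,g(s)\rangle^2\le4pn$. Since $\mathbb E\|\xi\|\le\sqrt n$, (F1) gives

$$
\mathbb E\max_s\langle\xi,g(s)\rangle\le4\sqrt{dn}+4\sqrt{2n\ln 2^{d+1}}+2\sqrt{2pn\ln(2N)} .
$$

Dividing by $2n\sqrt p$ proves the lemma. ∎

### D.2 Proof of Theorem 12

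By scaling, assume $\sigma=1$. Put

$$
w=\lceil k/2\rceil,\qquad T=\lfloor L/w\rfloor,\qquad R=r\sqrt w,\qquad d=\lceil(\kappa rw)^2\rceil .
$$

Then $2\le T\le2L/k$ and $d\ge R^4$. If the constant in the hypothesis is large enough, then $R$ is at least a large constant and $Te^{-R^2/2}\le0.01$. Take $p=64d$ and the keys of Lemma 13.

**Architecture.** The first $L-Tw$ layers output zero. The others form $T$ consecutive stages of $w$ layers each. Let $W_t$ be the sum of the noisy outputs of stage $t$, divided by $\sqrt w$. Since $2w-1\le k$, every layer of stage $t+1$ can read $W_t$.

Let $e_1$ be the first coordinate vector, and let $\operatorname{clip}$ denote truncation to $[-1,1]$. Define

$$
\psi_s(j,z)=\operatorname{clip}\Big(\frac{32}R\langle z,s_jv_j(s)\rangle\Big)\,\mathbf 1\{\|z\|\le3\sqrt p\}.
$$

The inputs are pairs $(a,j)$ with $1\le a\le T-1$ and $1\le j\le d$. Given labelings $s^1,\dots,s^{T-1}\in\{\pm1\}^d$, each layer of stage $t$ outputs

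$$
\begin{cases}
0 & t<a,\\
r\,v_j(s^a) & t=a,\\
w^{-1/2}\,\psi_{s^a}(j,W_a)\,e_1 & t=a+1,\\
r\operatorname{sign}\langle W_{t-1},e_1\rangle\,e_1 & t>a+1 .
\end{cases}
$$

All these vectors have norm at most $r$, because $R\ge1$. The class of a layer consists of these functions as the labelings vary. The output function is $\operatorname{sign}\langle W_T,e_1\rangle$.

**The layers have small complexity.** Only the second and third cases depend on the labelings. Contraction gives $\mathfrak R_n(\{\psi_s\})\le(96\sqrt p/R)\,\mathfrak R_n(\mathcal V')$. Hence

$$
\mathfrak R_n(\mathcal F_l)\le r\,\mathfrak R_n(\mathcal V)+\frac{96\sqrt p}{R\sqrt w}\,\mathfrak R_n(\mathcal V')\le C\Big(r+\frac{\sqrt d}{rw}\Big)\sqrt{\frac{\ln d}n}\le C\kappa\sqrt{\frac{\ln(\kappa rk)}n}.
$$

**The composition shatters the inputs.** On input $(a,j)$, we have $W_a=Rv+G$, where $v=v_j(s^a)$. With probability at least $1-e^{-R^2/128}-e^{-p/2}\ge0.99$, both $\langle G,v/\|v\|\rangle\ge-R/8$ and $\|G\|\le2\sqrt p$. On this event,

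$$
\langle W_a,v\rangle\ge R\|v\|^2/2\ge R/32,\qquad\|W_a\|\le R+2\sqrt p\le3\sqrt p,
$$

so $\psi_{s^a}(j,W_a)=s^a_j$.

Then $\langle W_{a+1},e_1\rangle$ equals $s^a_j$ plus an independent standard Gaussian. It has the correct sign with probability greater than $0.84$. Each later stage changes the sign with probability at most $e^{-R^2/2}$. The final output is therefore $s_j^a$ with probability at least $0.82$, and $s_j^a$ times its expectation exceeds $1/2$.

Since $T\ge2$, we have $T-1\ge L/(3w)$. The number of shattered points is

$$
m_0=(T-1)d\ge Lk\kappa^2r^2/6 .
$$

For $m\le m_0$ this gives $\mathfrak R_m(\mathcal C)\ge1/2$. For $m>m_0$, Lemma 18 gives $\mathfrak R_m(\mathcal C)\ge\frac14\sqrt{m_0/m}$. ∎

### D.3 Proof of Remark 14

Keep $\sigma=1$, and add one coordinate for each of the at most $Ld$ inputs. The first layer appends $re_x$ to its output. Each later layer reads $x$ as the index of the largest of these coordinates, and appends the corresponding vector again. The appended part does not depend on the labelings, so the complexity bounds still hold. The probability of any decoding error is at most $L^2d\,e^{-r^2/4}\le0.01$, so the margin remains above $1/2$. ∎

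## E Proofs of the results in Section 7

### E.1 Proofs of Corollaries 15 and 16

In both cases $\lambda_l\le\ln(em)$. For a chain we have $B_l\le2\beta+1$, and Theorem 8 gives Corollary 15.

For a residual network, take $Z_l=X_l-X_{l-1}$ and $M_l=\{1,\dots,l\}$. For $l\le L$,

$$
r_l=\frac rL,\qquad\sigma_l=\frac\sigma{\sqrt L},\qquad\rho_l\le\frac{\mathfrak R_m(\mathcal F)}L,\qquad\beta_l\le\frac{r^2}{L\sigma^2}.
$$

Thus $B_l\le1+r^2/\sigma^2$ for every $l$, and $\sum_{l\le L}\rho_l^2/\sigma_l^2\le\mathfrak R_m(\mathcal F)^2/\sigma^2$. Theorem 8 gives Corollary 16.

For the sigmoid example, each output coordinate ranges over a class of pseudo-dimension at most $p+1$. Apply Haussler's (1995) bound under the measure with weights proportional to $a_i^2$. Dudley's integral then gives

$$
\mathbb E\sup_{w,b}\sum_i\varepsilon_ia_i\,\phi(\langle w,z_i\rangle+b)\le C\sqrt p\,\|a\|\qquad\text{for every }a\in\mathbb R^m .
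$$

Summing over the $p$ coordinates and using Cauchy–Schwarz gives $m\mathfrak R_m(\mathcal F)\le C\sqrt p\,\sqrt{pm}$. ∎

### E.2 Proof of Proposition 17

Fix a law $P$ for $x$, and choose the covers in order. Given centers $\hat f_1,\dots,\hat f_{l-1}$, let $\hat Z$ be their forward pass, and cover $\mathcal F_l$ to accuracy $\epsilon_l$ under the law of $(x,\hat Z_{M_{l-1}})$. Finally, cover $\mathcal H$ to accuracy $\epsilon_0$ under the law of $(x,\hat Z_{M_L})$. The number of resulting tuples is at most the stated product.

Given $(f_1,\dots,f_L,h)$, choose nearest centers in the same order. The chain rule for KL divergence gives

$$
\mathbb E_x\,\mathrm{KL}\big(\mathrm{law}(\hat Z\mid x)\,\|\,\mathrm{law}(Z\mid x)\big)=\sum_{l=1}^L\frac{\mathbb E\|(f_l-\hat f_l)(x,\hat Z_{M_{l-1}})\|^2}{2\sigma_l^2}\le\sum_{l=1}^L\frac{\epsilon_l^2}{2\sigma_l^2}.
$$

By Pinsker's inequality, replacing $Z$ by $\hat Z$ changes $x\mapsto\mathbb E\,h(x,Z_{M_L})$ by at most $(\sum_l\epsilon_l^2/\sigma_l^2)^{1/2}$ in $L_2(P)$. By Jensen's inequality, replacing $h$ by $\hat h$ then changes it by at most $\epsilon_0$. ∎
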